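# Reflected steps and almost sure convergence of random Newton iterations for holonomic entire functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iteration $z_{n+1}=z_n-h_nf(z_n)/f'(z_n)$, where the $h_n$ are independent copies of a complex random variable $h$. We assume that the law of $h$ has compact support in $\operatorname{Re}h<2$ and dominates a positive multiple of area near $0$. The functions $f$ are the nonzero entire functions that have a zero and satisfy a linear differential equation with polynomial coefficients. They include the exponential polynomials that have a zero, the Airy functions, the error function and the Bessel functions $J_n$. We prove that the iteration converges almost surely to a zero, for every such $f$ and all but countably many starting points, if and only if $\mathbf Eh=0$ and $\mathbf E\log|1-h/m|<0$ for all integers $m\ge1$. Thus backward steps, such as the reflection in Chun's geometric construction, must cancel the forward steps on average. The order at simple zeros can still be made arbitrarily close to two.

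*Keywords:* Newton's method; Iteration function; Nonlinear equations; Global convergence; Random iteration; Special functions

## 1. Introduction

We consider the problem of finding a zero of an entire function $f$, using only $f$ and $f'$, when no good initial guess is available. Newton's iteration function

$$\phi(z)=z-u(z),\qquad u=f/f', \tag{1}$$

has order two at a simple zero. Chun [1] showed how to raise any iteration function of order two to order three by means of the reflected point $\bar\phi(z)=2z-\phi(z)$, which lies about twice as far from the zero as $z$ does. His theorem is local and says nothing about distant starting points.

For polynomials of degree at least four, McMullen [2] proved that no purely iterative rational algorithm is generally convergent. Sumi [3] removed this obstacle by randomizing the step:

$$z_{n+1}=z_n-h_nu(z_n),\qquad n=0,1,2,\dots, \tag{2}$$

where the $h_n$ are independent copies of a random variable $h$. He assumes that the law of $h$ is absolutely continuous, with compact support in $|h-1|<1$ whose interior contains $|h-1|\le1/2$. He proves that, for every polynomial of degree at least two and every noncritical starting point, (2) converges almost surely to a zero. This is the closest earlier result. A randomized Newton method for nonconvex minimization is analyzed in [4].

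Transcendental equations present a further obstacle, since Newton's iterates can drift to infinity on open sets [5]. For $f=Pe^Q$, with polynomials $P,Q$ and $\deg Q\ge3$, the basins of the zeros even have finite area [6]. Convergence almost everywhere is known for special families under assumptions on the critical orbits [7]. We will see that Sumi's randomization already fails for $ze^z$.

Here we show that reflection overcomes this obstacle for a large class of functions. Call $f$ *holonomic* if it satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients. The holonomic entire functions are closed under sums, products and integration. They include all finite sums $\sum P_je^{Q_j}$ with polynomials $P_j,Q_j$, as well as $\operatorname{Ai}$, $\operatorname{erf}$, $J_n$ and ${}_1F_1$. Under two regularity assumptions on $h$, we determine exactly when (2) converges almost surely on this whole class. Apart from local stability, the condition is $\mathbf Eh=0$. To our knowledge, no global convergence theorem for (2) was known on this class. Negative steps have also been shown to be necessary for a different method, gradient descent–ascent [8].

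The proof combines the asymptotic theory of linear differential equations [9] with two classical tools: Lyapunov functions for recurrence [10], and power barriers and their potentials from the theory of elliptic equations [11].

## 2. Main result

The basic scheme has a simple geometric description. Given $z$, draw the disc that has Newton's point $\phi(z)$ and the reflected point $\bar\phi(z)$ as the ends of a diameter. With a small probability, move to a uniformly chosen point of this disc. Otherwise toss a fair coin and move to $\phi(z)$ or to $\bar\phi(z)$. This is (2) with $\mathbf Eh=0$.

We treat all laws with the following two properties, where $D(a,r)$ denotes an open disc.

**(H1)** $h$ takes values in a compact subset of $\{\operatorname{Re}h<2\}$. We write $H$ for a bound on $|h|$.

**(H2)** There are $c_0,r_0>0$ such that $\mathbf P(h\in B)\ge c_0\operatorname{area}(B)$ for all Borel sets $B\subset D(0,r_0)$.

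The meromorphic function $u$ vanishes exactly at the zeros of $f$, and (2) is undefined at its poles. We say that $z_n\to\alpha$ with *order at least* $\omega>1$ if, for each $\omega'\in(1,\omega)$, we have $|z_n-\alpha|\le\exp(-\omega'^{\,n})$ for all large $n$.

**Theorem 2.1.** *Let $h$ satisfy* (H1) *and* (H2). *The following are equivalent.*

(a) *For every holonomic entire function $f\not\equiv0$ that has a zero, there is a countable set $\mathcal E$ such that, for every $z_0\notin\mathcal E$, the sequence* (2) *is almost surely defined and converges to a zero of $f$.*

(b) *The law of $h$ satisfies*

$$\mathbf Eh=0\qquad\text{and}\qquad \mathbf E\log|1-h/m|<0\quad(m=1,2,\dots), \tag{3}$$

*where the value $-\infty$ is allowed.*

*Suppose that these conditions hold. If $h$ has no atoms, $\mathcal E$ can be taken to be the set of poles of $u$. If $\mathbf P(h=1)>0$, convergence to a simple zero almost surely has order at least $2^{\mathbf P(h=1)}$.*

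We need five lemmas, in which (H1), (H2) and (3) are assumed. By convention, an orbit that meets a pole of $u$ stays there. Let $p_f(z)$ be the probability that the orbit of $z$ converges in $\mathbf C$. By the Markov property, if the orbit of $z$ converges or visits a set $B$ with probability at least $c$, then $p_f(z)\ge c\inf_Bp_f$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2.2.** *Let $f$ be a nonconstant entire function. Almost surely, a bounded orbit converges, and a convergent orbit that meets no pole of $u$ tends to a zero of $f$. If $p_f$ has a positive lower bound outside some disc, then $p_f\equiv1$.*

**Proof.** Stop the orbit when $|z_n|>R$ or $|u(z_n)|>R$. Since $\mathbf Eh=0$, the stopped orbit is a bounded martingale, so it converges. Next, whenever $|z_n|\le R$ and $4R/r_0<|u(z_n)|<\infty$, (H2) gives a fixed positive probability that $|z_{n+1}|>R$. By the conditional Borel–Cantelli lemma, $u(z_n)$ is almost surely bounded along a bounded orbit that meets no pole. Letting $R\to\infty$ proves the first assertion.

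Suppose that $z_n\to\alpha$ and no pole is met. Then $h_nu(z_n)\to0$, while almost surely $|h_n|\ge r_0/2$ infinitely often. Hence $u(\alpha)=0$.

Finally, Lévy's zero–one law shows that $p_f(z_n)\to0$ almost surely on the event of nonconvergence. The orbit is almost surely unbounded on that event, which gives the last assertion. □

The next lemma uses no property of $u$.

**Lemma 2.3.** *For $L\ge1$ and $W>0$ there is $c>0$, depending only on $L$, $W$ and the law of $h$, with the following property. Let $|z_0-a|\le L\rho$. With probability at least $c$, the orbit converges, or it reaches, without leaving $D(a,2L\rho)$, a point $z$ at which*

$$|z-a|<\rho\qquad\text{or}\qquad|u(z)|>W|z-a|.$$

**Proof.** We first find $K>0$ such that

$$\mathbf E\max(|1-hw|,1/2)^{-K}\ge1\qquad(|w|\le W). \tag{4}$$

Put $t=\min(r_0/2,1/W)$ and choose $M>0$ with $c_0\pi t^2e^{tM/2}\ge4$. If $h\in D(t\bar w/|w|,t/2)$, the maximum in (4) is at most $1-t|w|/2$. By (H2), this proves (4) whenever $K|w|\ge M$.

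Now let $K|w|\le M$ and $K\ge2HM$, so that $|hw|\le1/2$. We use

$$\log|1-hw|\le-\operatorname{Re}(hw)+\tfrac12H^2|w|^2,\qquad e^y\ge1+y+\tfrac12\max(y,0)^2.$$

Together with $\mathbf Eh=0$ and (H2), these give

$$\mathbf E|1-hw|^{-K}\ge e^{-KH^2|w|^2/2}(1+c_1K^2|w|^2)\ge e^{(c_2K^2-KH^2/2)|w|^2},$$

where $c_1>0$ depends only on the law of $h$ and $c_2=c_1/(1+c_1M^2)$. Thus (4) holds for large $K$.

Stop the orbit when it leaves $D(a,2L\rho)$ or reaches a point of the stated kind. By (4) with $w=u(z)/(z-a)$, the stopped sequence $\max(|z_n-a|/\rho,1/2)^{-K}$ is a submartingale bounded by $2^K$. An orbit that never stops converges, by Lemma 2.2. The probability $P$ in question therefore satisfies $L^{-K}\le2^KP+(2L)^{-K}$. □

We also need a capture estimate that remains uniform when zeros cluster.

**Lemma 2.4.** *Let entire functions $G_n$ converge locally uniformly to a function $G$ that has a zero. If $\zeta_n\to\zeta$ and $G(\zeta)G'(\zeta)\ne0$, then $\liminf p_{G_n}(\zeta_n)>0$.*

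**Proof.** Put $u_n=G_n/G_n'$. The set $\{GG'\ne0\}$ is connected and dense, so within it $\zeta$ can be joined by a path to any given nonempty open set $O$. Near the path, $|u_n|$ lies between two positive constants for large $n$. Cover the path by a finite chain of sufficiently small overlapping discs, the last of which lies in $O$. By (H2), the orbit passes from each disc to the next with probability bounded below. Hence it reaches $O$ with probability bounded below, uniformly for large $n$.

We now use induction on the multiplicity $m$ of a chosen zero of $G$, and we may pass to subsequences. By Hurwitz's theorem, $m$ zeros of $G_n$ tend to this zero. After translations we may assume that the zero is $0$ and that $G_n(0)=0$. Let $\varepsilon_n\to0$ be the largest modulus of these $m$ zeros.

By (3), there are $\tau,\eta>0$ such that

$$\mathbf E(|1-h/m|+\eta)^\tau<1. \tag{5}$$

If $m\ge2$, (H1) lets us also require $|1-h/m|\ge2\eta$. For small $z$ with $|z|>2\varepsilon_n$ we have $z/u_n(z)=m+O(\varepsilon_n/|z|)+O(|z|)$. Hence there are $R>0$ and $L\ge2$ such that, for large $n$,

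$$(|1-h/m|-\eta)|z|\le|z-hu_n(z)|\le(|1-h/m|+\eta)|z|\qquad(L\varepsilon_n\le|z|\le R). \tag{6}$$

In this region the expectation of $|z|^\tau$ decreases by a fixed factor at each step. Take $O=\{R/3<|z|<R/2\}$. By the maximal inequality for supermartingales, an orbit starting in $O$ has probability at least $1-2^{-\tau}$ of tending to $0$, or of entering $|z|<L\varepsilon_n$, without its modulus first exceeding $R$. This settles the case $\varepsilon_n=0$, and in particular the case $m=1$.

If $\varepsilon_n>0$, then $m\ge2$. The left inequality in (6) forces such an orbit to visit the annulus $L\varepsilon_n\le|z|\le L\varepsilon_n/\eta$. Along a subsequence, $\varepsilon_n^{-m}G_n(\varepsilon_nz)$ tends to a polynomial of degree $m$ with all its zeros in the closed unit disc. One zero is $0$ and another has modulus one, so all multiplicities are less than $m$. By the Gauss–Lucas theorem, there are no zeros or critical points in $|z|\ge L$. The iteration is invariant under affine changes of the variable and under scaling of the function. The induction hypothesis and compactness therefore bound $p_{G_n}$ below on the annulus. □

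For $f=Pe^Q$ there are only finitely many zeros, so the orbit has to return from infinity. Mean zero alone does not make an inhomogeneous planar walk recurrent [12], and we must use the form of $u$.

**Lemma 2.5.** *If $f=Pe^Q$ with polynomials $P,Q$ and $\deg P\ge1$, then $p_f\equiv1$.*

**Proof.** Take $R$ so large that $ff'\neq0$ on $|z|\ge R$. By Lemma 2.4, $p_f$ is bounded below on each annulus $R\le|z|\le R'$. By Lemma 2.2, it suffices to find such an annulus that every orbit starting in $|z|\ge R$ almost surely visits, unless it converges.

First let $Q$ be constant and $m=\deg P$. If $m=1$, the error is multiplied by $1-h_n$ at each step, and (3) gives convergence directly. If $m\ge2$, then $u(z)/z\to1/m$, so the inequalities (6) hold for $u$ on $|z|\ge R$ when $R$ is large. By (5), the orbit almost surely visits $R\le|z|\le R/\eta$.

Now let $k=\deg Q\ge1$. Write $z=re^{i\theta}$ and

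$$w=u(z)/z=b^{-1}z^{-k}(1+O(1/r)),\qquad b\ne0.$$

By (H2), $\lambda=|\mathbf Eh^2|/\mathbf E|h|^2<1$. For a constant $\theta_0$,

$$\mathbf E(hw)^2=\mathbf E|hw|^2\left(\lambda e^{-i(2k\theta+\theta_0)}+O(1/r)\right).$$

Put $a(\theta)=1-\lambda\cos(2k\theta+\theta_0)>0$ and $V(z)=\log r+\chi(\theta)$, where the smooth periodic function $\chi$ is still to be chosen. Let $Y=V(z-hu)-V(z)$. Expanding $\log(1-hw)$ and using $\mathbf Eh=0$, we obtain

$$\mathbf EY=\tfrac14\mathbf E|hw|^2\left[a\chi''+\frac{a'\chi'}{k}+2(a-1)\right]+O(|w|^2/r). \tag{7}$$

The bracket equals a constant $-\gamma$ precisely when

$$(a^{1/k}\chi')'=a^{1/k-1}\,(2(1-a)-\gamma).$$

Choose $\gamma$ so that the right side has mean zero, and then choose the constant of integration so that $\chi'$ has mean zero. This gives a periodic solution. Since $\int_0^{2\pi}(1-a)\,d\theta=0$ and $1/k-1\le0$,

$$\gamma\int_0^{2\pi}a^{1/k-1}\,d\theta=2\int_0^{2\pi}(a^{1/k-1}-1)(1-a)\,d\theta\ge0.$$

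Thus $\mathbf EY\le C|w|^2/r$. Also $Y=-\operatorname{Re}(hw)-\chi'\operatorname{Im}(hw)+O(|w|^2)$, so (H2) gives $\mathbf EY^2\ge c|w|^2$. Since $V\sim\log r$, for large $r$ we have

$$\mathbf E\sqrt{V+Y}\le\sqrt V+\frac{\mathbf EY}{2\sqrt V}-\frac{\mathbf EY^2}{24V^{3/2}}\le\sqrt V. \tag{8}$$

Increase $R$ so that (8) and $|hu|\le|z|/2$ hold on $|z|\ge R$. Until the orbit visits $R\le|z|\le2R$, the sequence $\sqrt{V(z_n)}$ is a nonnegative supermartingale. An orbit that never visits this annulus is therefore almost surely bounded, and hence convergent. □

Every other holonomic entire function has a string of zeros along some ray, which we now describe. Let $d(z)$ be the distance from $z$ to the zero set of $f$.

**Lemma 2.6.** *Let $f$ be a holonomic entire function that is not of the form $Pe^Q$ with polynomials $P,Q$. After a rotation of the variable, there exist*

- *numbers $k\ge\kappa\ge2\delta>0$ and $\varepsilon\in(0,1)$;*
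- *a finite set $A\subset\mathbf C$ containing $0$ and some $a^*\ne0$;*
- *a set $X\subset(0,\infty)$ that meets $[r,2r]$ for every large $r$;*
- *a finite linear combination $Q_1$ of positive powers of $z$, with $Q_1'\sim bz^{k-1}$ and $b\ne0$,*

*with the following properties. Put*

$$g=fe^{-Q_1},\quad\Lambda=z^{1-\kappa}g'/g,\quad D_x=D(x,\varepsilon x),\quad\ell=x^{1-k},\quad s=x^{1-\kappa},\quad\sigma=x^{1-\delta}.$$

*Then, for large $x\in X$:*

(i) *$f$ has no zeros in the two parts $D_x\cap\{\pm\operatorname{Im}z\ge\sigma\}$. As $x\to\infty$, $\Lambda$ tends uniformly to $0$ on one part and to $a^*$ on the other.*

(ii) *For each $\eta>0$ there is $L\ge1$ such that $\operatorname{dist}(\Lambda(z),A)\le\eta$ whenever $z\in D_x$, $d(z)\ge Ls$ and $x\ge L$.*

(iii) *$|g'/g|\le C/\min(d,s)$ on $D_x$.*

(iv) *If $x_n\to\infty$, $\xi_n\in D_{x_n}$ and $d(\xi_n)\ge\ell_n=x_n^{1-k}$, then $f(\xi_n+\ell_n\zeta)/f(\xi_n)$ has a subsequence that converges locally uniformly in $\zeta\in\mathbf C$.*

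**Proof.** We use the Hukuhara–Turrittin theorem [9, Section 19]. The differential equation has a basis of formal solutions at infinity of the form

$$e^{Q}z^\mu\sum_{l=0}^{l_0}(\log z)^l\varphi_l.$$

Here, for a fixed integer $q\ge1$, each $Q$ is a polynomial in $z^{1/q}$ without constant term, and the $\varphi_l$ are formal power series in $z^{-1/q}$. Every direction $\theta\in\mathbf R$ lies in an open sector on which there is a basis of true solutions of the same form, with the series replaced by holomorphic functions asymptotic to them. Degrees below are measured in $z$, so they may be fractional.

Expand $f$ in this basis and collect the terms with the same $Q$. Each nontrivial group has a nonzero formal expansion, and its leading terms give

$$f=\sum_{j=1}^mB_je^{Q_j},\qquad B_j=z^{\mu_j}(\log z)^{l_j}\,(T_j(\log z)+o(1)). \tag{9}$$

The $Q_j$ are distinct, the $\mu_j$ are real, and each $T_j(t)$ is a nonzero finite combination of exponentials $e^{i\tau t}$ with $\tau$ real.

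The real translates of $\prod_jT_j$ lie in a compact set of nonzero elements of a finite-dimensional space of entire functions. So on a given ray of the sector, each range $r\le|z|\le2r$ contains a point at which $|\prod_jT_j(\log z)|\ge c$. The $T_j$ and their derivatives are bounded on horizontal strips. Hence all the $|T_j(\log z)|$ are bounded below on a disc of radius $\varepsilon|z|$ about that point. By Cauchy's estimate, after decreasing $\varepsilon$, we have on these discs

$$|z|^{-C}\le|B_j|\le|z|^C,\qquad B_j'/B_j=O(1/|z|). \tag{10}$$

*Choice of the ray.* Call a direction critical if, for two distinct exponents $Q$ of the formal basis, the leading term of their difference is purely imaginary in that direction. The critical directions form a discrete set. In any other direction $\theta$, one exponent $Q_\theta$ in (9) dominates. On that ray $\log|f|\le\operatorname{Re}Q_\theta+C\log|z|$, and by (10), $\log|f|\ge\operatorname{Re}Q_\theta-C\log|z|$ along an unbounded sequence. These inequalities determine $Q_\theta$ independently of the sector used. It is constant between consecutive critical directions.

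Suppose that $Q_\theta=Q$ for all noncritical $\theta$. Comparing the inequalities at $\theta$ and $\theta+2\pi$, for a dense set of $\theta$, gives $Q(e^{2\pi i}z)=Q(z)$. So $Q$ is a polynomial. In (9), the leading term of each nonzero $Q_j-Q$ has negative real part on both sides of the given direction. Its real part is then negative in that direction too, since a cosine changes sign at each of its zeros. Hence $fe^{-Q}$ has polynomial growth near every direction, and it is a polynomial by Liouville's theorem. This case was excluded.

The dominant exponent therefore changes across some ray, which we rotate to the positive axis. Let $X$ be the set of centres of the discs in (10). Call the exponents that dominate on the two sides $Q_1$ and $Q_2$, with $k=\deg Q_1\ge\deg Q_2$. Put

$$R_j=Q_j-Q_1,\qquad\kappa=\deg R_2,\qquad\delta=1/(2q).$$

For definiteness let $Q_1$ dominate above the axis. In the other case, reverse the signs of imaginary parts below. We will decrease $\varepsilon$ finitely many times.

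*Proof of* (i). Let $z\in D_x$ with $\operatorname{Im}z\ge\sigma$, and let $j\ne1$ and $\gamma=\deg R_j\ge2\delta$. The leading term of $R_j$ has real part at most $-cx^{\gamma-\delta}$, and the other terms are $O(x^{\gamma-2\delta})$. Thus all terms of (9) are exponentially small relative to the first. Their logarithmic derivatives are polynomially bounded, so $f'/f=Q_1'+O(1/x)$. Similarly $f'/f=Q_2'+O(1/x)$ for $\operatorname{Im}z\le-\sigma$. This gives (i), with $a^*=\lim z^{1-\kappa}R_2'$.

*Rescaled limits.* Number the terms so that $\deg R_j\le\kappa$ exactly for $j\le J$. For these indices put $a_j=\lim z^{1-\kappa}R_j'$, and let $A=\{a_1,\dots,a_J\}$. If $j>J$, then $Q_j-Q_1$ and $Q_j-Q_2$ have the same leading term. Its real part is negative on both sides of the axis, and hence on the axis. Therefore, on $D_x$,

$$g=g_0+O\big(\exp(-cx^{\kappa+1/q})\big),\qquad g_0=\sum_{j\le J}B_je^{R_j}. \tag{11}$$

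Let $\beta_1$ be the logarithmic derivative of the first term of $g_0$. The operator $d/dz-\beta_1$ annihilates that term and multiplies the $j$th term by $(R_j-R_1)'+O(1/x)$. This factor is asymptotic to a nonzero multiple of a power of $z$, so the new coefficients again satisfy (10) on smaller discs. Repeating the process, we obtain

$$g_j=g_{j-1}'-\beta_jg_{j-1},\qquad\beta_j=R_j'+O(1/x)\quad(1\le j\le J),\qquad g_J=0.$$

The vector $\mathbf g=(g_0,sg_1,\dots,s^{J-1}g_{J-1})$ satisfies $s\mathbf g'=M\mathbf g$. The matrix $M$ has the bounded entries $s\beta_j$ on its diagonal, ones just above it, and zeros elsewhere. In the upper part of $D_x$ we have $|g_0|\ge x^{-C}$. Gronwall's inequality gives $|\mathbf g|\ge\exp(-Cx^\kappa)$ throughout $D_x$, so the error in (11) is $o(\inf|\mathbf g|)$.

Halve $\varepsilon$, and let $\xi_n\in D_{x_n}$ with $x_n\to\infty$. Along a subsequence, $\xi_n/x_n\to\omega$ and $\mathbf g(\xi_n+s_n\zeta)/|\mathbf g(\xi_n)|$ converges locally uniformly to a nonzero solution of a system with constant coefficients. Its first component $G$ determines the others, so $G\not\equiv0$. Thus

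$$\frac{g(\xi_n+s_n\zeta)}{|\mathbf g(\xi_n)|}\to G(\zeta),\qquad\prod_{j\le J}\Big(\frac{d}{d\zeta}-a_j\omega^{\kappa-1}\Big)G=0. \tag{12}$$

*Proof of* (ii)–(iv). If $d(\xi_n)/s_n\to\infty$, then $G$ has no zeros. Being of exponential type, it is a multiple of a single exponential, and (12) gives $\Lambda(\xi_n)\to a_j$ for some $j$. So no sequence can violate (ii).

In general, Hurwitz's theorem lets us write the rescaled function in (12), near $0$, as

$$U_n(\zeta)\prod_{i=1}^{m_0}(\zeta-\zeta_{ni}),\qquad U_n\to U,\quad U(0)\ne0,\quad\zeta_{ni}\to0, \tag{13}$$

where $m_0$ is the order of $G$ at $0$. Since $s_n|\zeta_{ni}|\ge d(\xi_n)$, we get $|g'/g|(\xi_n)\le C/s_n+m_0/d(\xi_n)$. So no sequence can violate (iii).

For (iv), the functions $\exp(Q_1(\xi_n+\ell_n\zeta)-Q_1(\xi_n))$ are locally bounded. Along our subsequence, so are the functions $g(\xi_n+\ell_n\zeta)/g(\xi_n)$. If $k=\kappa$, this follows from (12), since then $G(0)\ne0$. If $k>\kappa$, it follows from (13), since $\ell_n/s_n\to0$ and $s_n|\zeta_{ni}|\ge\ell_n$. Montel's theorem finishes the proof. □

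**Proof of Theorem 2.1.** *(a) implies (b).* For $f=z^m$ we have $z_n=z_0\prod_{j<n}(1-h_j/m)$. A real random walk with nonnegative mean does not tend to $-\infty$, so the second condition in (3) is necessary.

Suppose that $\mu=\mathbf Eh\ne0$, and take $f=ze^z$. Then

$$z_{n+1}=z_n-h_n+\frac{h_n}{z_n+1}.$$

Put $y_n=-\operatorname{Re}(\bar\mu z_n)/|\mu|$. While $y_n\ge1+2H/|\mu|$, we have

$$y_{n+1}-y_n\ge\operatorname{Re}(\bar\mu h_n)/|\mu|-|\mu|/2.$$

The right sides are independent and identically distributed with positive mean, so their partial sums almost surely tend to $+\infty$ and are bounded below. Hence $\mathbf P(z_n\to\infty)\to1$ as $y_0\to\infty$, contrary to (a). This argument uses only that $h$ is bounded, so it also applies to the laws in [3].

*(b) implies (a).* We first prove that $p_f\equiv1$. By Lemma 2.5 we may assume that Lemma 2.6 applies. For definiteness let $\Lambda\to0$ on the upper part of $D_x$. Throughout, $x\in X$ is large, and we note that $\ell\le s=o(\sigma)$ and $\sigma=o(x)$.

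For each constant $C_1$ there is $c>0$ such that

$$p_f(z)\ge c\quad\text{if }z\in D_x,\quad\ell\le d(z)\le C_1\ell,\quad|u(z)|\le C_1\ell. \tag{14}$$

Indeed, along any sequence of such points with $x\to\infty$, (iv) gives a subsequential limit $G$ that has a zero and satisfies $G(0)=1$ and $|G'(0)|\ge1/C_1$. Lemma 2.4 then applies.

We claim that, for a fixed sufficiently small $\varepsilon'<\varepsilon/12$ and $\rho=\varepsilon'x$,

$$p_f\ge c\quad\text{on }\Delta_x=D(x+2i\rho,\rho). \tag{15}$$

By (i), $d\ge\rho/2$ on $\Delta_x$. There are two cases.

*Case 1: $k=\kappa$, so that $\ell=s$.* Choose $\eta<|b|/2$ smaller than one third of the least distance between points of $A$, and take $L$ from (ii). Let

$$\mathcal U=\{z\in D_x:\ d(z)\ge Ls,\ |\Lambda(z)|\le\eta\}.$$

Since $z^{1-\kappa}f'/f=b+\Lambda+o(1)$, we have $|u|\le Cs$ on $\mathcal U$. So steps from $\mathcal U$ have length at most $C_2s$ for some $C_2$. By (14), $p_f$ is bounded below on

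$$\mathcal T=\{z\in\mathcal U:\ d(z)\le(L+C_2)s\}.$$

A step from $\mathcal U\setminus\mathcal T$ that ends in $D_x$ follows a segment on which $d\ge Ls$. By (ii) and continuity, it ends in $\mathcal U$. Hence an orbit starting in $\Delta_x\subset\mathcal U$ stays in $\mathcal U$ until it meets $\mathcal T$ or leaves $D_x$.

Apply Lemma 2.3 with centre $a=x-2i\rho$ and constants $5$ and $1$ in place of $L$ and $W$. We have $D(a,10\rho)\subset D_x$. By (i), $\mathcal U$ does not meet $D(a,\rho)$, and $|u|<\rho$ on $\mathcal U$. Thus the event in Lemma 2.3 forces the orbit to converge or to meet $\mathcal T$. This proves (15).

*Case 2: $k>\kappa$, so that $\ell=o(s)$.* The orbit may now pass between the zeros, so we use many of them at once. For real $t\in[x,x+\rho]$, the values of $\Lambda$ at $t\pm i\sigma$ are close to different points of $A$. By (ii), some point of the segment joining $t\pm i\sigma$ has $d=O(s)$. So there is a zero within $2\sigma$ of $t$. Choose zeros $\alpha_j$ with

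$$|\alpha_j-x-6j\sigma|\le2\sigma,\qquad1\le j\le N=\lfloor\rho/(6\sigma)\rfloor.$$

By (H2), there is a Euclidean norm $\|\cdot\|$ on $\mathbf C=\mathbf R^2$ in which $h/b$ has identity covariance. Put $\nu=\delta/k\le1/2$ and

$$\Phi(z)=\frac1N\sum_{j=1}^N\|z-\alpha_j\|^{-\nu}.$$

Given $\eta\in(0,1)$, (iii) provides $\varepsilon_1\in(0,\varepsilon)$ and $L\ge1$ such that

$$|bu(z)/\ell-1|\le\eta\qquad\text{if }|z-x|<\varepsilon_1x,\quad d(z)\ge L\ell.$$

Steps from these points have length at most $C_2\ell$, where $C_2=2H/|b|$. The planar Laplacian of $r^{-\nu}$ is $\nu^2r^{-\nu-2}$. So for large $L$, Taylor's formula gives at these points

$$\mathbf E\|z-hu-\alpha_j\|^{-\nu}-\|z-\alpha_j\|^{-\nu}=\tfrac12\ell^2\|z-\alpha_j\|^{-\nu-2}\big(\nu^2+O(\eta)+O(1/L)\big).$$

Fix $\eta$ small and then $L$ large, so that this is positive.

Start in $\Delta_x$, and stop when $|z-x|\ge\varepsilon_1x$ or $d(z)\le(L+C_2)\ell$. Up to and including that time we have $d\ge L\ell$, and $\Phi(z_n)$ is a submartingale. The real parts of the $\alpha_j$ are at least $2\sigma$ apart, so wherever $d\ge\ell$,

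$$\Phi\le\frac CN\Big(\ell^{-\nu}+\sum_{j\le N}(j\sigma)^{-\nu}\Big)\le C_3x^{-\nu}.$$

Here we used $N\asymp x^\delta$ and $k\nu=\delta$. The constant $C_3$ depends on $\varepsilon'$ but not on $x$.

On $\Delta_x$, all $|z-\alpha_j|$ are at most $5\varepsilon'x$. If $\varepsilon'$ is small, they are at least $\varepsilon_1x/2$ outside $D(x,\varepsilon_1x)$. Fix $\varepsilon'$ so small that the infimum of $\Phi$ on $\Delta_x$ exceeds its supremum outside $D(x,\varepsilon_1x)$ by at least $cx^{-\nu}$. An orbit that never stops converges, by Lemma 2.2. Optional stopping now shows that, with probability at least $c/C_3$, the orbit converges or stops inside $D(x,\varepsilon_1x)$. In the latter event (14) applies. This proves (15).

*Arbitrary starting points.* Let $x_0$ be so large that (15) holds for $x\ge x_0$ and $X$ meets $[r,2r]$ for $r\ge x_0$. Given $z_0$, choose $x\in X$ with $x\ge\max(|z_0|,x_0)$. Apply Lemma 2.3 with

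$$a=x+2i\rho,\qquad L=3/\varepsilon',\qquad W=16/(r_0\varepsilon').$$

With probability bounded below, the orbit converges, enters $\Delta_x$, or reaches a point $z$ with $|z|\le8x$ and $x\le t:=r_0|u(z)|/16<\infty$. In the last case choose $x'\in X\cap[t,2t]$. Then $\Delta_{x'}\subset D(z,r_0|u(z)|)$. By (H2), the next point lies in $\Delta_{x'}$ with probability at least $c_0\pi(\varepsilon'r_0/16)^2$. Thus $\inf p_f>0$, and Lemma 2.2 gives $p_f\equiv1$.

*The exceptional set.* Let $\mathcal E$ consist of the poles of $u$ and their iterated preimages under the maps $z-au(z)$, where $a$ ranges over the atoms of $h$. This set contains no zero of $f$. A map $z-au(z)$ can be constant only if its value is a zero of $f$, so $\mathcal E$ is countable. For $z\notin\mathcal E$, the values of $h$ that send $z$ into $\mathcal E$ form a countable set containing no atom. So the orbit of $z_0\notin\mathcal E$ almost surely meets no pole, and by Lemma 2.2 its limit is a zero. This proves (a) and the assertion about laws without atoms.

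*The order.* Let $z_n$ tend to a simple zero $\alpha$ without reaching it, and put $e_n=|z_n-\alpha|$. For large $n$ we have $e_{n+1}\le Ce_n^2$ if $h_n=1$, and $e_{n+1}\le Ce_n$ otherwise. Accordingly, $\log(1/e_n)$ is multiplied by at least $2-o(1)$ or $1-o(1)$. The strong law of large numbers gives order at least $2^{\mathbf P(h=1)}$. □

## 3. Examples

We give two laws to which Theorem 2.1 applies, and then examine its hypotheses. Throughout, $0<\varepsilon<1$. The uniform law on the unit disc has $\mathbf Eh=\mathbf Eh^2=0$ and, by the mean value property, $\mathbf E\log|1-h/m|=0$.

**Example 3.1.** In the geometric scheme of Section 2, $h$ equals $1$ or $-1$ with probability $(1-\varepsilon)/2$ each, and is otherwise uniform on the unit disc. Then (H1) and (H2) hold, $\mathbf Eh=0$, and

$$\mathbf E\log|1-h/m|=\frac{1-\varepsilon}{2}\log(1-m^{-2})<0.$$

So Theorem 2.1 applies, with order at least $2^{(1-\varepsilon)/2}$ at simple zeros. Each step uses one value of $f$ and one of $f'$. The disc cannot simply be omitted, since with real steps no real starting point leads to a zero of $e^z+1$.

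**Example 3.2.** Backward steps can be made rare if they are made long. For $t\ge1$, let

$$h=\begin{cases}1&\text{with probability }(1-\varepsilon)t/(1+t),\\-t&\text{with probability }(1-\varepsilon)/(1+t),\\\text{uniform on }D(0,1)&\text{with probability }\varepsilon.\end{cases}$$

Then $\mathbf Eh=0$, and strict concavity of the logarithm gives the second condition in (3). The order at simple zeros is at least $2^{(1-\varepsilon)t/(1+t)}$, which tends to $2$ as $\varepsilon\to0$ and $t\to\infty$.

Six of the seven test functions in [1] are holonomic, so both examples apply to them. Among them are $\cos z-z$ and $ze^{z^2}-\sin^2z+3\cos z+5$. The zero that is found may be nonreal. We make no claim for (2) on the remaining test function, $z^2\sin^2z+e^{z^2\cos z\sin z}-28$.

**Example 3.3.** Theorem 2.1 does not extend to all entire functions. The classical integral

$$F(z)=\frac1{2\pi i}\int_\Gamma\frac{\exp(e^t)}{t-z}\,dt,$$

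where $\Gamma$ bounds the half-strip $\{\operatorname{Re}t>0,\ |\operatorname{Im}t|<\pi\}$, continues from the exterior of the half-strip to a nonconstant entire function [13, Part III]. Outside $S=\{\operatorname{Re}z>-1,\ |\operatorname{Im}z|<4\}$, the integral shows that $F=O(|z|^{-1})$ and $F'=O(|z|^{-2})$. Let $f=F-a$, where $a$ is a nonzero value of $F$. Then $f$ has a zero, and $|u|\ge c|z|^2$ for large $z\notin S$.

Suppose that $h$ is bounded and has a bounded density. From such a point $z$, the next iterate lies in $S\cup D(0,2|z|)$ with probability at most

$$C(|u|+|z|^2)/|u|^2\le C/|z|^2.$$

Summing along the orbit gives $\mathbf P(z_n\to\infty)\ge1-C/|z_0|^2$ for large noncritical $z_0\notin S$. There are laws with bounded density that satisfy (H1), (H2) and (3). One is the equal mixture of the uniform laws on $D(0,1)$, $D(1,1/4)$ and $D(-1,1/4)$.

**Example 3.4.** The preceding failure is caused by very long steps. If we give up the analytic form of (2) and bound the steps, a much simpler argument covers every entire function $f\not\equiv0$ that has a zero. Consider

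$$z_{n+1}=z_n-h_nv(z_n),\qquad v=\frac{u}{\sqrt{1+|u|^2}}, \tag{16}$$

with $v=1$ at the poles of $u$. Let $h$ be uniform on $\{1,i,-1,-i\}$ with probability $1-\varepsilon$, and otherwise uniform on the unit disc. Then (H1), (H2) and (3) hold, and also $\mathbf Eh^2=0$. We claim that (16) converges almost surely to a zero from every starting point.

Put $w=v/z$. For large $|z|$, the increment $Y$ of $\log|z|$ satisfies $\mathbf EY=O(|w|^3)=O(|w|^2/|z|)$ and $\mathbf EY^2\ge c|w|^2$. So (8) holds for $V=\log|z|$ outside a closed disc $B$, which we take to contain a zero. As in Lemma 2.2, bounded orbits almost surely converge to zeros. Hence a nonconvergent orbit almost surely returns to $B$ infinitely often.

Near a zero $\alpha$ of multiplicity $m$ we have $v\sim(z-\alpha)/m$. By (5), the probability of convergence is therefore bounded below on a small disc about each zero in $B$. On the rest of $B$, $|v|$ lies between two positive constants. The chain argument of Lemma 2.4 then leads to one of these small discs with probability bounded below. Lévy's zero–one law proves the claim.

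## 4. Conclusion

For step laws satisfying (H1) and (H2), we have found the exact condition under which the random Newton iteration converges almost surely, from all but countably many starting points, for every nonzero holonomic entire function that has a zero. The steps must be locally stable and have mean zero. The reflection that Chun used to raise the local order supplies this balance, and the order at simple zeros can be kept arbitrarily close to two.

The theorem gives no bound on the time needed to reach the neighbourhood of a zero, and no numerical comparison has been attempted. For $ze^z$, distant orbits resemble a planar random walk, so long waiting times should be expected. Estimates of these times, and an analogue for systems, are left open.
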